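# WHAT CONTEXTUAL SWAP REGRET LEARNS: QUASI-LINEAR REGRESSION VIA RELATIVE AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contextual swap regret asks whether affine functions of the context, one for each forecast value, can improve a forecast record. We determine what passing this audit reveals about the true conditional mean. On a convex domain, zero swap regret identifies the mean under every finitely supported context distribution exactly when the mean is *quasi-linear*, that is, monotone along every line segment. This nonparametric class allows rotating level sets and includes binary response models with noncrossing linear quantiles.

We give a deterministic forecaster that learns this class from adaptively chosen contexts in the unit ball of $\mathbb R^d$, using polynomially many real arithmetic operations. With probability $1-\delta$, its absolute error over $T$ rounds is $O(\kappa[d\log(T/\rho)\log(T/\delta)]^{1/3}T^{2/3})$. Here $\kappa$ measures how closely the contexts approach the boundary of the domain. The resolution $\rho$ comes from any one of three assumptions: a Lipschitz bound, a density bound, or finite precision. For constant $\kappa$ and polynomially large Lipschitz constants, the rate is minimax optimal in both $d$ and $T$ up to logarithms. We also prove that statistical query learners cannot avoid polynomial dependence on $\kappa$.

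## 1 INTRODUCTION

Suppose an auditor groups a forecaster's predictions by value and finds that no affine function of the context improves any group. Has the forecaster learned the truth? Contextual swap regret measures the improvement available to this auditor (Garg et al., 2024; Luo et al., 2025). Anonymous (2026) shows that its expected minimax rate at fixed comparator radius is $\widetilde\Theta(\min\{T^{1/3}d^{2/3},T^{3/5}\})$. We ask which regression functions the audit can certify, and how quickly they can be learned.

Each forecast value receives its own affine function, so the audit can follow a regression function whose level sets point in different directions. We show that it certifies exactly the quasi-linear functions. A monotone single-index model has one direction shared by all levels. A quasi-linear function can have a new direction at every level.

Identification does not provide a rate. Let $d=1$ and $y=\mathbf 1\{x>0\}$. Present $+1$ and $-1$ once each, and divide the other rounds equally between $\pm1/T$. The constant forecast $1/2$ has absolute error $T/2$. Its swap regret, even against unbounded affine functions, is at most $(3/2)^2/2$. Two outlying contexts hide all the other errors.

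We remove this obstacle with a *relative audit*, which bounds the residual correlation of an affine test by a small multiple of that test's own weighted $\ell_1$ norm. Two facts make it useful. Each context can be written in terms of earlier contexts with coefficients whose squares telescope, so finitely many bets enforce the audit. Also, the affine function separating one level of a quasi-linear function approximately orders all the other levels. This turns the audit into a bound on the error.

The paper has three main results.

- **Exact characterization.** Zero affine swap regret forces correct predictions under every finitely supported context distribution if and only if the regression function is quasi-linear (Theorem 1).
- **Efficient learning at the minimax rate.** Under the clearance and resolution conditions of Section 3, a polynomial-time forecaster has absolute error $O(\kappa[d\log(T/\rho)\log(T/\delta)]^{1/3}T^{2/3})$ (Theorem 5). An $\Omega(d^{1/3}T^{2/3})$ lower bound holds for Lipschitz functions with $\kappa=2$ (Theorem 7).
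- **Hardness at the boundary.** There are instances with $\kappa=2^{\Theta(\sqrt d)}$ on which statistical query learning to error $cd^{-1/4}$ needs $\kappa^{\Omega(1)}$ queries or tolerance $\kappa^{-\Omega(1)}$ (Theorem 9).

## 2 Background and Motivation

**Swap regret and Bayes optimality.** Luo et al. (2025), Anonymous (2026), and Okoroafor (2026) study how fast contextual swap regret can vanish. The closest work on what it implies is Globus-Harris et al. (2023). They show that, for a given distribution, multicalibration implies Bayes optimality exactly under a weak learning condition. Theorem 1 gives the geometric answer for affine tests over all finitely supported distributions. Earlier, Kalai (2004) learned Lipschitz monotone single-index models by boosting their correlation with a linear function. Lemma 4 is a correlation inequality in that tradition.

**Single indices and binary quantiles.** Isotron and its successors learn a monotone function of one linear score, with polynomial dependence on a Lipschitz or norm bound (Kalai & Sastry, 2009; Kakade et al., 2011; Gollakota et al., 2023; Hu et al., 2024). Wang et al. (2025) allow non-Lipschitz links under Gaussian contexts.

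Rotating level sets arise in econometrics. Manski (1985) models one quantile of a latent response as linear, and Kordas (2006) uses a family of linear quantiles to estimate choice probabilities. Both maximize nonconvex scores. The model with one linear quantile contains halfspace learning with Massart noise, where approaching the optimal error is hard for statistical queries (Diakonikolas & Kane, 2022). Theorem 5 shows that the model with all quantiles linear is tractable under our conditions. We know of no earlier polynomial-time guarantee for it.

**Tools from earlier work.** Our forecast rule is a form of defensive forecasting and forecast hedging (Vovk et al., 2005; Foster & Hart, 2021). Removing outliers or rescaling contexts to avoid margin assumptions goes back to Blum et al. (1998); see also Diakonikolas et al. (2021). Our weights adapt online $\ell_1$ Lewis weights (Woodruff & Yasuda, 2023), with layers as in Auer (2002) and capping as in He et al. (2022). Lemma 2 is a sequential version of the projection argument of Talagrand (1990) and Cohen & Peng (2015).

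Table 1: **Regression with an unknown monotone shape.**

| Source | Level sets | Computation | Guarantee |
|---|---|---|---|
| Kakade et al. (2011) | Parallel | Polynomial | Polynomial in the Lipschitz constant |
| Balabdaoui et al. (2019) | Parallel | Nonconvex | Cube-root rate at fixed $d$ |
| Kordas (2006) | Rotating | Nonconvex | Asymptotic at fixed $d$ |
| Theorem 5, under (R1) | Rotating | Polynomial | Average error $\widetilde O(\kappa(d/T)^{1/3})$, logarithmic in the Lipschitz constant |

## 3 Problem Setting

**Quasi-linear functions.** Let $\Omega\subseteq\mathbb R^d$ be convex. A Borel function $g:\Omega\to[0,1]$ is *quasi-linear* if
$$\min\{g(a),g(b)\}\le g(x)\le\max\{g(a),g(b)\}\qquad\text{for all }a,b\in\Omega,\ x\in[a,b].\tag{1}$$
Equivalently, all sets $\{g>p\}$ and $\{g<p\}$ are convex. Write $\tilde x=(x,1)$. The *norm* of an affine function $\langle\theta,\tilde x\rangle$ is $\|\theta\|_2$.

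For example, let $y=\mathbf 1\{\langle\theta(U),\tilde x\rangle>0\}$, where $U$ is uniform on $(0,1)$ and independent of $x$. Suppose $\tau\mapsto\langle\theta(\tau),\tilde x\rangle$ is nondecreasing for each $x\in\Omega$. This is the binary quantile model. The sets $S_x=\{\tau:\langle\theta(\tau),\tilde x\rangle>0\}$ are nested, and $S_a\cap S_b\subseteq S_x\subseteq S_a\cup S_b$ for $x\in[a,b]$. Hence $g(x)=\mathbb P(y=1\mid x)$ satisfies (1).

**What zero swap regret identifies.** Let $x$ have a finitely supported law $\nu$ on $\Omega$, and let $y\in[0,1]$ have conditional mean $g(x)$. Fix a radius $R>1$. The population swap regret of $f:\Omega\to[0,1]$ is
$$S_\nu(f)=\sum_p\ \sup_{\phi\text{ affine},\ \|\phi\|\le R}\ \mathbb E\Big[\mathbf 1\{f(x)=p\}\big((p-y)^2-(\phi(x)-y)^2\big)\Big].$$

**Theorem 1** (Characterization). *The function $g$ is quasi-linear if and only if, for every finitely supported $\nu$ and every $f$, the equality $S_\nu(f)=0$ implies $f=g$ on the support of $\nu$.*

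**Online protocol.** An unknown quasi-linear $g$ and a set $X\subseteq\Omega$ inside the unit ball are fixed before play. In round $t$, an adversary who sees the past chooses $x_t\in X$, and the learner forecasts $z_t\in[0,1]$. The learner then receives $y_t\in[0,1]$, whose mean given everything so far is $g(x_t)$. We measure
$$\mathrm{Err}_T=\sum_{t=1}^T|z_t-g(x_t)|.$$
Running time counts exact real arithmetic operations, comparisons, and square roots. The letters $C,c$ denote positive absolute constants.

**Clearance.** The instance has *clearance parameter* $\kappa>1$ if
$$x+\frac{x-x'}{\kappa-1}\in\Omega\qquad\text{for all }x,x'\in X.\tag{2}$$
Thus monotonicity persists a little beyond each segment joining two contexts. If $\Omega$ is the ball of radius $1+r$, then $\kappa=1+2/r$ works. For the heteroscedastic model $g=F(\phi/\sigma)$, with $F$ monotone and $\phi,\sigma$ affine, take $\Omega=\{\sigma>0\}$ and any $\kappa>\sup_X\sigma/\inf_X\sigma$. The learner knows neither $\Omega$ nor $\kappa$.

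**Resolution.** Even noiseless thresholds cannot be learned online at unlimited precision. We therefore assume any one of the following conditions and give the learner the corresponding $\rho$.

- **(R1)** For some $L\ge1$, the function $g$ is $L$-Lipschitz and $\Omega$ contains the ball of radius $1/L$ around each point of $X$. Set $\rho=1/(LT)$.
- **(R2)** Given the past, every projection of $x_t$ on a unit vector has density at most $M$, where $M\ge1$. Set $\rho=\delta/(4MT^2)$.
- **(R3)** $X\subseteq2^{-b}\mathbb Z^d$ for an integer $b\ge0$. Set $\rho=((d+1)2^{b+1}T)^{-(d+2)}$.

Conditions (R2) and (R3) require no continuity or margin.

## 4 Algorithm and Upper Bound

Divide $[0,1]$ into $N$ equal *buckets* with midpoints $p_i=(i-\frac12)/N$. Each round is shared between at most two adjacent buckets. A bucket passes its share through $J$ *layers*. Each layer keeps as much as it can without letting one context dominate, and passes on the rest.

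A pair consisting of a bucket $i$ and a layer $j$ is a *cell*. The quantities $A,K,\ell,\beta,\omega,\bar c,c$ below belong to a cell, and $\pi$ belongs to a bucket. We suppress these indices.

**Algorithm 1** Layered forecaster

*Input.* $T,d,\delta,\rho$. Set
$$D=4(d+1)\log(1+T^2/\rho),\qquad\Lambda=\log(4T^3/\delta),\qquad N=\lceil(T/(D\Lambda))^{1/3}\rceil.$$
Let $n_j=2^{-j}T$, and let $J$ be the least $j\ge0$ with $n_j<2D\Lambda$. For $0\le j<J$, set $\lambda_j=2D/n_j$ and $\eta_j=\frac12\sqrt{\Lambda/\lambda_j}$. In every cell, initialize $A_0=(\rho/T)^2I$ and betting accounts $K_s^+=K_s^-=1$ for $s\le T$.

For $t=1,\dots,T$:

1. Observe $x_t$. In each bucket, set $\pi_{t,0}=1$. For $j=0,\dots,J-1$, compute
$$\ell_t=\sqrt{\tilde x_t^\top A_{t-1}^{-1}\tilde x_t},\qquad\beta_t=\min\{\pi_{t,j},\lambda_j/\ell_t\},\qquad\pi_{t,j+1}=\pi_{t,j}-\beta_t,$$
and $\bar c_{st}=\beta_t\,\tilde x_s^\top A_{t-1}^{-1}\tilde x_t/\ell_s$ for $s<t$.
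2. Compute each bucket's net bet $G_i=\sum_{j<J}\eta_j\sum_{s<t}(K_s^+-K_s^-)\bar c_{st}$.
3. Choose the forecast and the bucket shares $q_{t,i}$, with unlisted shares equal to zero.
   - If $G_1\le0$, set $z_t=0$ and $q_{t,1}=1$.
   - Otherwise, if $G_N\ge0$, set $z_t=1$ and $q_{t,N}=1$.
   - Otherwise, take the first $i$ with $G_i>0\ge G_{i+1}$. Set $z_t=i/N$, and choose nonnegative shares summing to one with $q_{t,i}G_i+q_{t,i+1}G_{i+1}=0$.
4. Forecast $z_t$ and observe $y_t$. In each cell $(i,j)$, set $\omega_t=q_{t,i}\beta_t$ and $c_{st}=q_{t,i}\bar c_{st}$. Update
$$A_t=A_{t-1}+\frac{\omega_t}{\ell_t}\tilde x_t\tilde x_t^\top,\qquad K_s^\pm\leftarrow K_s^\pm\big(1\pm\eta_jc_{st}(y_t-z_t)\big)\quad(s<t).$$

The parameters satisfy $N\le T$, $J\le\log_2T$, and $\lambda_j\le1/\Lambda\le1$. With rank-one inverse updates, a round takes $O(N(d^2+Td)\log T)$ operations.

The first lemma expresses each weighted context through earlier ones. The coefficients $c_{st}$ are known before $y_t$ arrives, and each earlier context is used only lightly.

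**Lemma 2** (Sequential representation). *In every cell $(i,j)$,*
$$\omega_t\tilde x_t=\sum_{s<t}c_{st}\,\omega_s\tilde x_s+e_t,\qquad\|e_t\|_2\le\frac{\lambda_j\rho}{T},\qquad|c_{st}|\le\lambda_j,\qquad\sum_{t>s}c_{st}^2\le2\lambda_j.$$
*In every bucket, $\sum_tq_{t,i}\pi_{t,j}\le n_j$ for $0\le j\le J$.*

Controlling the $T$ scalar sums $\sum_tc_{st}(y_t-z_t)$ therefore controls every affine test. No net over tests is needed, which saves a factor of $\sqrt d$.

**Lemma 3** (Relative audit). *For every label sequence in $[0,1]$, every cell $(i,j)$, and every affine $h$ of norm at most $2$,*
$$\Big|\sum_t\omega_t(y_t-z_t)h(x_t)\Big|\le3\sqrt{\lambda_j\Lambda}\,\Big(\sum_t\omega_t|h(x_t)|+\rho\Big).$$
*Under the online protocol, with probability at least $1-\delta/2$, all these inequalities also hold with $g(x_t)$ in place of $y_t$ and $4$ in place of $3$.*

The next lemma shows that errors on both sides of a level always produce a test with large relative correlation.

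**Lemma 4** (Correlation with a separator). *Assume (2) with $\kappa\le T$, and one of (R1)–(R3). With probability at least $1-\delta/2$, the following holds for every midpoint $p$ such that $g-p$ takes both signs on $X$. There is an affine $h$ of norm at most $2$ for which:*

*(a) every round satisfies $|h(x_t)|\ge\rho$ or $|g(x_t)-p|\le1/T$;*

*(b) for all weights $\omega_t\ge0$, writing $W=\sum_t\omega_t$ and $E_\pm=\sum_t\omega_t(g(x_t)-p)_\pm$,*
$$\min\{E_+,E_-\}\sum_t\omega_t|h(x_t)|\le3\kappa W\sum_t\omega_t(g(x_t)-p)h(x_t).$$

The weighted norm of $h$ cancels between Lemmas 3 and 4. The resolution then enters the bound only through the logarithm in $D$.

**Theorem 5** (Main bound). *Let $T\ge2$ and $\delta\in(0,1)$. Suppose $g$ is quasi-linear, (2) holds, and one of (R1)–(R3) holds. Against every adaptive choice of contexts, with probability at least $1-\delta$, Algorithm 1 satisfies*
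$$\mathrm{Err}_T\le C\kappa\Big(d\log\frac T\rho\,\log\frac T\delta\Big)^{1/3}T^{2/3}.$$

Under (R1) or (R2), the bound is $\widetilde O(\kappa d^{1/3}T^{2/3})$, hiding logarithms of $T$, $1/\delta$, and $L$ or $M$. Under (R3), it is $\widetilde O(\kappa d^{2/3}(b+1)^{1/3}T^{2/3})$.

**Corollary 6** (Estimation from independent examples). *Under the assumptions of Theorem 5 with $\delta=1/T$, one can compute from $T$ i.i.d. examples, in polynomial time, a predictor $\bar f$ with*
$$\mathbb E|\bar f(x)-g(x)|\le C\kappa\big(d\log(T/\rho)\log T\,/\,T\big)^{1/3}.$$
*The expectation is over the examples and a fresh context.*

## 5 Lower Bounds and Minimax Rates

**Dimension and horizon.** The swap regret lower bound of Anonymous (2026, Theorem 7) hides about $d$ signs near each of many forecast values. We interpolate an instance of that form by a single quasi-linear function.

**Theorem 7** (Matching lower bound). *For all $T\ge d\ge2$ and every learner, there is an i.i.d. instance with quasi-linear mean, $\kappa=2$, and (R1) with $L=3\sqrt d$, on which*
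$$\mathbb E\,\mathrm{Err}_T\ge c\,d^{1/3}T^{2/3}.$$

**Swap regret as a regression rate.** Call $g$ *contractive* if, for each $p\in[0,1]$, some affine $f_p$ of norm at most $2$ satisfies $|f_p(x)-g(x)|\le\frac12|p-g(x)|$ on $X$. Then $f_p-p$ has the sign of $g-p$, so this is a well-conditioned form of quasi-linearity. Both branches of the swap regret rate are estimation rates for this class.

**Corollary 8** (Contractive functions). *For $d\ge2$, $T\ge8$, and i.i.d. examples with contexts in the unit ball, the minimax value of $\mathbb E\sum_t(z_t-g(x_t))^2$ over contractive $g$ is $\widetilde\Theta(\min\{T^{1/3}d^{2/3},T^{3/5}\})$.*

**The role of clearance.** A statistical query learner (Kearns, 1998) submits functions of $(x,y)$ with values in $[-1,1]$. It receives their expectations up to a given tolerance and finally outputs a predictor $f$ with values in $[0,1]$. For such learners, dependence on $\kappa$ cannot be made logarithmic.

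**Theorem 9** (Hardness at the boundary). *Let $n$ be sufficiently large and $d=n(n+1)/2$. There is a family of i.i.d. instances with binary labels, quasi-linear means, clearance parameter $\kappa=2^{\Theta(n)}$, and (R3) with $b=\lceil\log_2n\rceil$, for which the following holds. Every learner making at most $\kappa^{1/9}$ queries of tolerance $\kappa^{-1/9}$ has*
$$\mathbb E|f(x)-g(x)|\ge c\,d^{-1/4}$$
*on some instance, for some valid query answers.*

**Proof mechanism.** The informative contexts lie on two nearby faces of the convex hull of $X$. Contexts with fair-coin labels hide these faces. The use of polynomial features and a periodic marginal follows the spirit of Diakonikolas & Kane (2022). Our construction makes every level set a halfspace within its domain and needs only second moments.

## 6 Conclusion

Affine swap audits identify exactly the quasi-linear regression functions. Under clearance and resolution conditions, a relative form of the audit learns them in polynomial time. Under (R1), with constant clearance and polynomial $L$, the absolute error is minimax optimal up to logarithms. The learning guarantee assumes a correctly specified mean. We have not determined the best exponent of $\kappa$ or the optimal dimension dependence under (R3).

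## A Proof of Main Theorem

### A.1 Proof of Lemma 2. Sequential representation

Fix a cell. Write $\lambda=\lambda_j$, $\alpha=\rho/T$, and $w_t=\omega_t\ell_t\le\lambda\le1$.

**Representation.** Multiply $A_{t-1}=\alpha^2I+\sum_{s<t}\omega_s\tilde x_s\tilde x_s^\top/\ell_s$ on the right by $\omega_tA_{t-1}^{-1}\tilde x_t$. This gives the stated identity with $e_t=\alpha^2\omega_tA_{t-1}^{-1}\tilde x_t$. Since $A_{t-1}\succeq\alpha^2I$, we have $\|e_t\|_2\le\alpha w_t\le\alpha\lambda$. Since $A_{t-1}\succeq A_{s-1}$, Cauchy–Schwarz gives $|c_{st}|\le w_t\le\lambda$.

**Telescoping.** The Sherman–Morrison formula gives
$$A_{t-1}^{-1}-A_t^{-1}=\frac{\omega_t}{\ell_t(1+w_t)}A_{t-1}^{-1}\tilde x_t\tilde x_t^\top A_{t-1}^{-1}.$$
Consequently,
$$\sum_{t>s}c_{st}^2=\sum_{t>s}w_t(1+w_t)\frac{\tilde x_s^\top(A_{t-1}^{-1}-A_t^{-1})\tilde x_s}{\ell_s^2}\le2\lambda\frac{\tilde x_s^\top A_s^{-1}\tilde x_s}{\ell_s^2}\le2\lambda.$$

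**Mass passed to the next layer.** We have $\ell_t\ge\|\tilde x_t\|_2/\sqrt{\|A_{t-1}\|}$ and $\|\tilde x_t\|_2\le2$. Thus $\|A_t\|\le\|A_{t-1}\|+2\sqrt{\|A_{t-1}\|}$, and induction gives $\|A_T\|\le(\alpha+T)^2$. Also, $\det A_t=(1+w_t)\det A_{t-1}$. Using $w\le2\log(1+w)$ on $[0,1]$,
$$\sum_tw_t\le2\log\frac{\det A_T}{\det A_0}\le4(d+1)\log(1+T/\alpha)=D.$$
If $\pi_{t,j+1}>0$, then $\beta_t=\lambda/\ell_t$, so $w_t=q_{t,i}\lambda$. Therefore $\sum_tq_{t,i}\pi_{t,j+1}\le D/\lambda=n_{j+1}$. The bound for $j=0$ is $\sum_tq_{t,i}\le T$. □

### A.2 Proof of Lemma 3. Relative audit

**Observed residuals.** Every account stays positive because $|\eta_jc_{st}|\le\frac12\sqrt{\lambda_j\Lambda}\le\frac12$. In round $t$, the sum of all accounts changes by $(y_t-z_t)\sum_iq_{t,i}G_i$. This is nonpositive in each case of step 3. Hence every account ends with value at most $2NJT\le e^\Lambda$.

Apply $\log(1+u)\ge u-u^2$, valid for $|u|\le\frac12$, to both $K_s^+$ and $K_s^-$. Lemma 2 gives
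$$\Big|\sum_{t>s}c_{st}(y_t-z_t)\Big|\le\frac{\Lambda+2\lambda_j\eta_j^2}{\eta_j}=3\sqrt{\lambda_j\Lambda}.\tag{A.1}$$

**Label noise.** The coefficient $c_{st}$ is determined before $y_t$, and $\sum_tc_{st}^2\le2\lambda_j$ on every path. By Hoeffding's lemma, for each real $u$, the process
$$\exp\Big(u\sum_tc_{st}(y_t-g(x_t))-\frac{u^2}8\sum_tc_{st}^2\Big)$$
is a supermartingale. Markov's inequality with $u=\pm2\sqrt{\Lambda/\lambda_j}$ gives
$$\Big|\sum_{t>s}c_{st}(y_t-g(x_t))\Big|\le\sqrt{\lambda_j\Lambda}\tag{A.2}$$
except with probability $2e^{-\Lambda}$. A union bound over at most $T^3$ triples $(i,j,s)$ costs $\delta/2$.

**All affine tests.** For any $r_t\in[-1,1]$ and any affine $h$ of norm at most $2$, Lemma 2 gives
$$\Big|\sum_t\omega_tr_th(x_t)\Big|\le\sum_s\omega_s|h(x_s)|\,\Big|\sum_{t>s}c_{st}r_t\Big|+2\lambda_j\rho.$$
Take $r_t=y_t-z_t$ and use (A.1). Then take $r_t=g(x_t)-z_t$ and use (A.1) and (A.2). Since $\lambda_j\le\sqrt{\lambda_j\Lambda}$, both claims follow. □

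### A.3 Proof of Lemma 4. Correlation with a separator

Let $U=\{g>p\}$ and $V=\{g<p\}$. These are disjoint convex subsets of $\Omega$, and both meet $X$. Put $k=\lceil\kappa\rceil\le T$. We seek $h$ such that, for all $x,x'\in X$,
$$\begin{aligned}&(g(x)-p)h(x)\ge0,\\&g(x)>\max\{p,g(x')\}\ \Longrightarrow\ kh(x)\ge h(x'),\\&g(x)<\min\{p,g(x')\}\ \Longrightarrow\ kh(x)\le h(x').\end{aligned}\tag{A.3}$$

**Separation implies approximate ordering.** Let $X^*\subseteq\Omega$ be the set of all points in (2). It contains $X$. Suppose $h\ge0$ on $U\cap X^*$ and $h\le0$ on $V\cap X^*$. The first line of (A.3) is immediate.

For the second, let $x''=(\kappa x-x')/(\kappa-1)\in X^*$. Since $x\in[x',x'']$ and $g(x)>g(x')$, condition (1) forces $g(x'')\ge g(x)>p$. Hence $h(x'')\ge0$, which means $\kappa h(x)\ge h(x')$. As $h(x)\ge0$, we may replace $\kappa$ by $k$. The third line is symmetric.

**Part (a) under (R1) or (R2).** Separate $U$ from $V$ by an affine $h$ with unit gradient, nonnegative on $U$ and nonpositive on $V$. It satisfies (A.3). It vanishes somewhere in the unit ball, so its norm is at most $\sqrt2$.

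Under (R1), suppose $x\in X$ has $g(x)>p$ and $h(x)<\rho$. The point $x-\rho\nabla h$ lies in $\Omega\setminus U$, so $g(x)-p\le L\rho=1/T$. The case $g(x)<p$ is symmetric.

Under (R2), $h$ is fixed before play, so $\mathbb P(|h(x_t)|<\rho)\le2M\rho$. A union bound over at most $T^2$ pairs of rounds and midpoints costs $\delta/2$.

**Part (a) under (R3).** Now $X^*$ is finite. The convex hulls of $U\cap X^*$ and $V\cap X^*$ are disjoint polytopes, so they can be strictly separated. Thus the following linear system in the coefficients of $h$ is feasible: $h\ge1$ on $U\cap X$, $h\le-1$ on $V\cap X$, and the last two lines of (A.3).

After multiplication by $2^b$, its entries are integers of magnitude at most $B=2^{b+1}T$. Cramer's rule on a minimal face gives a solution with coefficients of magnitude at most $(d+1)!\,B^{d+1}$. Its norm is at most $((d+1)B)^{d+2}=1/\rho$. Multiplying it by $\rho$ gives a function of norm at most one that satisfies (A.3) and (a).

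**Part (b).** Write $u_t=(g(x_t)-p)_+$ and $a_t=h(x_t)_+$. For all $s,t$,
$$u_sa_t\le k\,u_sa_s+u_ta_t.$$
Indeed, if $u_s\le u_t$, the last term suffices. Otherwise $g(x_s)>\max\{p,g(x_t)\}$, and (A.3) gives $a_t\le ka_s$. Multiply by $\omega_s\omega_t$ and sum to obtain
$$E_+\sum_t\omega_th(x_t)_+\le(k+1)W\sum_t\omega_t(g(x_t)-p)_+h(x_t)_+.$$
The same argument applies to negative parts. By the first line of (A.3), the two sums on the right add up to $\sum_t\omega_t(g(x_t)-p)h(x_t)$. Adding the inequalities and using $k+1\le3\kappa$ proves (b). □

### A.4 Proof of Theorem 5 and Corollary 6

If $\kappa>T$ or $D\Lambda>T$, the theorem follows from $\mathrm{Err}_T\le T$. Otherwise, work on the events of Lemmas 3 and 4.

**One cell.** Fix $(i,j)$. Put $p=p_i$ and $\varepsilon_j=4\sqrt{\lambda_j\Lambda}+1/(2N)\le5$, and define $W,E_\pm$ using the cell's weights. Whenever $q_{t,i}>0$, we have $|z_t-p|=1/(2N)$. Lemma 3 therefore gives, for every affine $h$ of norm at most $2$,
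$$\Big|\sum_t\omega_t(g(x_t)-p)h(x_t)\Big|\le\varepsilon_j\Big(\sum_t\omega_t|h(x_t)|+\rho\Big).\tag{A.4}$$
Taking $h\equiv1$ shows $|E_+-E_-|\le\varepsilon_j(W+1)$. We claim that
$$E_++E_-\le13\kappa\varepsilon_jW+5.\tag{A.5}$$

This is immediate if $\min\{E_+,E_-\}=0$. Otherwise, take $h$ from Lemma 4 and let $H=\sum_t\omega_t|h(x_t)|$. If $H\le\rho$, part (a) gives $E_++E_-\le H/\rho+W/T\le2$. If $H>\rho$, part (b) and (A.4) give $\min\{E_+,E_-\}\le6\kappa\varepsilon_jW$. The identity $E_++E_-=2\min\{E_+,E_-\}+|E_+-E_-|$ then proves (A.5).

**One bucket.** Let $Q_i=\sum_tq_{t,i}$, and let $W_j$ be the total weight of cell $(i,j)$. The layers split each share, so $\sum_jW_j\le Q_i$. By Lemma 2, $W_j\le n_j$, and the mass kept by no layer is at most $n_J<2D\Lambda$. Summing two geometric series gives
$$\sum_j\sqrt{\lambda_j\Lambda}\,W_j\le\sqrt{2D\Lambda}\sum_j\min\{Q_i/\sqrt{n_j},\sqrt{n_j}\}\le7\sqrt{2D\Lambda Q_i}.$$
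Summing (A.5) over layers now yields
$$\sum_tq_{t,i}|g(x_t)-p_i|\le13\kappa\Big(\frac{Q_i}{2N}+28\sqrt{2D\Lambda Q_i}\Big)+5J+2D\Lambda.$$

**All buckets.** Replacing midpoints by forecasts costs $T/(2N)$. Since $\sum_iQ_i=T$ and $J\le\Lambda$, Cauchy–Schwarz gives
$$\mathrm{Err}_T\le C\kappa\Big(\frac TN+\sqrt{D\Lambda NT}+ND\Lambda\Big).$$
For the chosen $N$, each term in parentheses is $O((D\Lambda)^{1/3}T^{2/3})$. This proves Theorem 5.

**Independent examples.** Let $f_t(x)$ be the forecast that the algorithm would issue in round $t$ on context $x$. Set $\bar f=T^{-1}\sum_tf_t$. Since $x_t$ is independent of $f_t$, convexity gives $\mathbb E|\bar f(x)-g(x)|\le\mathbb E\,\mathrm{Err}_T/T$. The failure event contributes at most $1/T$, which proves Corollary 6. □

## B Characterization and Minimax Rates

### B.1 Proof of Theorem 1

Each summand of $S_\nu(f)$ maximizes a concave quadratic that vanishes at the constant function $p$. This constant is interior to the comparator ball because $R>1$. Thus $S_\nu(f)=0$ exactly when
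$$\mathbb E\big[\mathbf 1\{f(x)=p\}(g(x)-p)\tilde x\big]=0\qquad\text{for every }p.\tag{B.1}$$

Suppose $g$ is quasi-linear, (B.1) holds, and some support point has $f(x)=p\ne g(x)$. Consider the two measures $(g-p)_\pm\nu$ restricted to $\{f=p\}$. By (B.1), they have equal positive mass and the same barycenter. Convexity places this barycenter in both $\{g>p\}$ and $\{g<p\}$, a contradiction.

Conversely, suppose (1) fails at $x=\tau a+(1-\tau)b$. Choose $p$ strictly separating $g(x)$ from both $g(a)$ and $g(b)$. Give $x,a,b$ masses proportional to
$$\frac1{|g(x)-p|},\qquad\frac\tau{|g(a)-p|},\qquad\frac{1-\tau}{|g(b)-p|}.$$
For $f\equiv p$, the expectation in (B.1) is a multiple of $\tilde x-\tau\tilde a-(1-\tau)\tilde b=0$. Thus $f$ has zero swap regret and is wrong at every support point. □

### B.2 Proof of Theorem 7

**Construction.** Fix $1\le k\le\min\{d-1,T\}$. Set $m=\lceil(T/k)^{1/3}\rceil$, $\gamma=1/(8m)$, and $s_i=\frac14+(4i-2)\gamma$ for $1\le i\le m$. Draw independent uniform signs $\sigma_{ij}$ for $i\le m$ and $j\le k$. Define
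$$\varphi_j(p)=\sum_i\sigma_{ij}\min\{\gamma,(2\gamma-|p-s_i|)_+\}.$$
The summands have supports with disjoint interiors, so $\varphi_j$ is $1$-Lipschitz and $|\varphi_j|\le\gamma$.

Write $x=(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$, and set
$$\Omega=\{\|\xi\|_1\le\tfrac12\},\qquad f_p(x)=s+\sum_{j\le k}\xi_j\varphi_j(p).$$
For $x\in\Omega$, the map $p\mapsto f_p(x)$ is a $\frac12$-contraction of $\mathbb R$. Let $g_0(x)$ be its fixed point. The sign of $g_0(x)-p$ equals that of the affine function $f_p(x)-p$. Hence the clipping $g$ of $g_0$ to $[0,1]$ is quasi-linear. Contraction also shows that $g$ has Lipschitz constant at most $2\sqrt{1+k\gamma^2}\le2\sqrt d$.

Draw contexts uniformly from the points $x_{ij}=(s_i,e_j/8)$, where $e_j$ is the $j$th basis vector. These points lie in the unit ball. Use Bernoulli labels with means
$$g(x_{ij})=s_i+\gamma\sigma_{ij}/8\in[\tfrac14,\tfrac34].$$
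Every point $2x-x'$ has $\|\xi\|_1\le3/8$, so $\kappa=2$ works. Every point within distance $1/(3\sqrt d)$ of a context has $\|\xi\|_1\le\frac18+\frac13<\frac12$. Thus (R1) holds with $L=3\sqrt d$.

**Testing one sign.** Fix a round $t$. Condition on $x_t=x_{ij}$, on all other signs, and on the learner's seed. The two possible means differ by $\gamma/4$. Use $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$ and the chain rule. The divergence between the two laws of the history is at most
$$\frac T{mk}\cdot\frac{\gamma^2}3\le\frac1{192}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The expected absolute error, averaged over $\sigma_{ij}$, is therefore at least $\frac12\cdot\frac\gamma4\cdot\frac12=\gamma/16$. Since $m\le2(T/k)^{1/3}$, some choice of signs satisfies
$$\mathbb E\,\mathrm{Err}_T\ge k^{1/3}T^{2/3}/256.\tag{B.2}$$
Take $k=d-1$. □

### B.3 Proof of Corollary 8

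Anonymous (2026, Corollary 8) gives a learner with expected contextual swap regret $\widetilde O(\min\{T^{1/3}d^{2/3},T^{3/5}\})$ against affine functions of norm at most $2$. The guarantee holds for every fixed sequence of contexts in the unit ball and labels in $[0,1]$, and hence for i.i.d. examples. The fixed swap map $p\mapsto f_p$ has conditional expected gain
$$(z_t-g(x_t))^2-(f_{z_t}(x_t)-g(x_t))^2\ge\tfrac34(z_t-g(x_t))^2.$$
Summing over rounds proves the upper bound.

For the lower bound, use Appendix B.2 with $k=\min\{d-1,\lfloor T^{2/5}\rfloor\}$. Then $k\gamma^2\le1/64$, so every $f_p$ has norm at most $2$ and $g$ is contractive. By Cauchy–Schwarz and (B.2), the expected squared error is at least $(\mathbb E\,\mathrm{Err}_T)^2/T\ge ck^{2/3}T^{1/3}$. □

## C Proof of Hardness at the Boundary

### C.1 Construction

Choose a prime $P$ with $(4/3)^{n/2}\le P\le2(4/3)^{n/2}$. Draw $a$ uniformly from $\{-\frac{P-1}2,\dots,\frac{P-1}2\}^n$. For $u\in\{0,1\}^n$, define
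$$w(u)=\langle a,u\rangle,\qquad x(u)=2^{-b}(u_iu_j)_{i\le j}.$$
The set $X$ of these contexts lies in the unit ball and satisfies (R3).

Since $u_i^2=u_i$, there are affine functions $F_\pm$ with $F_\pm(x(u))=(w(u)\mp1)^2$. On $\Omega=\{F_++F_->1\}$, set $g=1$ where $F_+\le\frac12$, set $g=0$ where $F_-\le\frac12$, and set $g=\frac12$ elsewhere. Every nontrivial sublevel or superlevel set is the intersection of $\Omega$ with a halfspace, so $g$ is quasi-linear. On $X$ we have $2\le F_++F_-\le n^2P^2$. Hence (2) holds with $\kappa=n^2P^2$.

Define
$$s(u)=\mathbf 1\{w(u)=1\}-\mathbf 1\{w(u)=-1\},\qquad v(u)=1+\tfrac P2\mathbf 1\{w(u)\equiv\pm1\bmod P\}.$$
Draw $u$ with probability proportional to $v(u)$. Use a Bernoulli label with mean $g(x(u))=(1+s(u))/2$. Below, $\mathbb E_u$ denotes the *uniform* average over the cube.

### C.2 Fixed queries reveal little

For every fixed $\chi:\{0,1\}^n\to[-1,1]$, we claim
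$$\mathbb E_a\big(\mathbb E_u[(v-2)\chi]\big)^2\le\frac4P,\qquad\mathbb E_a\big(P\,\mathbb E_u[s\chi]\big)^2\le\frac{16n}P.\tag{C.1}$$

Any two distinct nonzero binary vectors are linearly independent modulo $P$. The variables $v(u)-2$ for $u\ne0$ are thus centered and pairwise independent, with variance at most $P/2$. Also, $v(0)-2=-1$. The first expectation is therefore at most $P2^{-n}\le4/P$.

For the second, call $(u,u')$ *good* if there are two coordinates $i,i'$ at which $u$ is one and $u'$ is zero. Given all coordinates of $a$ except $a_i$, the value $w(u)$ is uniform on a window of $P$ consecutive integers. The conditional mean of $s(u)$ vanishes unless this window contains exactly one of $\pm1$. There are four such windows, and each gives a mean of magnitude $1/P$. Averaging over $a_{i'}$ leaves magnitude at most $4/P^2$.

The variable $s(u')$ depends on neither coordinate, and $\mathbb E_a|s(u')|\le2/P$. Hence good pairs satisfy $|\mathbb E_a[s(u)s(u')]|\le8/P^3$. The other pairs form a fraction at most $n(3/4)^n\le4n/P^2$, and each contributes at most $2/P$. The second expectation is at most $8/P+8n/P$, proving (C.1).

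### C.3 Proof of Theorem 9

Set $\tau=P^{-1/4}$. For large $n$ we have $\kappa^{1/9}\le P^{1/4}$, so it suffices to treat $P^{1/4}$ queries of tolerance $\tau$. Fix the learner's seed.

**Simulating the answers.** Write a query as $\chi_0(u)+(2y-1)\chi_1(u)$, where $|\chi_0|,|\chi_1|\le1$. Run the learner with the answers $\mathbb E_u\chi_0$. The resulting queries and output $f$ do not depend on $a$. The true expectation differs from the supplied answer by
$$\frac{\mathbb E_u[(v-2)\chi_0]-\mathbb E_u[v-2]\,\mathbb E_u\chi_0+(1+P/2)\,\mathbb E_u[s\chi_1]}{\mathbb E_uv}.$$

Let $\mathcal E$ be the event that all the following have magnitude at most $\tau/3$:

- $\mathbb E_u[v-2]$;
- $\mathbb E_u[(v-2)\chi_0]$ and $P\,\mathbb E_u[s\chi_1]$, for every query;
- $P\,\mathbb E_u[s(f-\frac12)]$.

By (C.1) and Markov's inequality, $\mathbb P(\mathcal E^c)=O(nP^{-1/4})$. On $\mathcal E$, we have $1\le\mathbb E_uv\le3$, and all supplied answers are valid. Off $\mathcal E$, let the oracle answer exactly.

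**The remaining error.** Put $Y=P\,\mathbb E_u|s|$. Pointwise,
$$|f-g|\ge s(g-f)=\tfrac12|s|-s(f-\tfrac12).$$
Since $v=1+P/2$ wherever $s\ne0$, the error on $\mathcal E$ is at least $Y/12-\tau$.

Fix $u\ne0$. The law of $w(u)$ is a convolution of symmetric discrete uniform laws, so it is symmetric and unimodal. Its variance is at most $nP^2/12$, and its mass at zero is at most $1/P$. Chebyshev's inequality gives $\mathbb P(1\le|w(u)|\le P\sqrt n)\ge\frac12$. Unimodality then gives $\mathbb P(|w(u)|=1)\ge1/(2P\sqrt n)$. Thus $\mathbb E_aY\ge1/(4\sqrt n)$.

Finally, $Y\le2\mathbb E_uv$, so (C.1) gives $\mathbb E_aY^2=O(1)$. By Cauchy–Schwarz, the error averaged over $a$ is at least
$$\frac1{48\sqrt n}-O\big(\sqrt n\,P^{-1/8}\big)-\tau\ge c\,d^{-1/4}$$
for large $n$. Averaging over the seed and then fixing $a$ completes the proof. □
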